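\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Pour}{\mathsf{Pour}}

\title{\bf Aggregation for all time in clustered consensus networks\\ with arbitrary weak time-varying links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a directed time-varying consensus network with $m$ clusters can be replaced by a consensus system with one state per cluster. We assume that each isolated cluster halves its disagreement in unit time, and that each agent gives total weight at most $\eps\le1/3$ to other clusters. Martin, Mor\u{a}rescu and Ne\v{s}i\'c proved that the error vanishes with $\eps$, uniformly in time, under hypotheses that include reciprocity, persistent connectivity and the existence of a time average for the links between clusters. We remove these three hypotheses by changing the weights with which a cluster averages the external links of its members. For each initial state of unit norm, some time-varying weights give an error of at most $24\eps$ for all time. A single choice of weights serves all such states with error $O(\eps\log^m(1/\eps))$, whatever the number of agents. For $m\ge9$ the exponent cannot be lowered below $m-8$. The weights come from a fixed point argument and are not explicit. The usual weights cannot be kept: their error at time $t$ is $O(\eps\sqrt{1+\eps t})$ when they are bounded below, and it can be of order one at times of order $\eps^{-3}$.
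\end{abstract}

\section{Introduction}

Many large networks consist of groups whose members interact strongly with one another and weakly with the outside. Each group agrees quickly, after which it behaves much like a single agent. Replacing the groups by single nodes gives a small model of the same type as the original. For fixed undirected graphs this reduction is justified by singular perturbation theory \cite{CK,BA}.

Martin, Mor\u{a}rescu and Ne\v{s}i\'c \cite{MMN} extended the reduction to directed time-varying graphs. They represent each cluster by the weighted average that it would conserve in isolation. Their Theorem~1 states that an averaged system approximates these variables uniformly on $[0,\infty)$ as the ratio $\eps$ of external to internal weights tends to zero. It gives no rate. It requires the external links to be reciprocal, to cross every cut between clusters at every instant, and to have a time average. These hypotheses make the reduced system contract exponentially, so that past errors are forgotten. They exclude leaders, one-way influence and long disconnections.

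Later work gives convergence rates for fixed undirected clustered graphs \cite{DBD} and resolvent convergence to an effective Laplacian for fixed digraphs \cite{Koke}. The dual problem is the aggregation of Markov chains. There, expansions for time-dependent generators are classical on bounded intervals of slow time \cite{YZ}, and entropy estimates, some uniform in time, are known for time-homogeneous irreducible chains \cite{HS,HMS}. We know of no earlier bound for an aggregate consensus system that is uniform in time and allows arbitrary weak time-varying links between clusters.

The purpose of this paper is to prove such a bound. Assuming fast agreement inside clusters and external weights at most $\eps$, we obtain the following results:
\begin{itemize}
\item \textbf{an aggregate consensus system that is accurate for all time always exists}, with error $O(\eps)$ if its weights may depend on the initial state, and $O(\eps\log^m(1/\eps))$ for $m$ clusters otherwise;
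\item \textbf{the logarithmic factor is necessary} for $m\ge9$, with exponent at least $m-8$;
\item \textbf{the conserved weights of \cite{MMN} are valid on the horizon $o(\eps^{-3})$} when they are bounded below, and in general no longer.
\end{itemize}
We also give a rate for the averaged system of \cite{MMN}.

Several ingredients are borrowed. Averaging a generator against the conditional law in each cluster reproduces one given solution of the forward equation exactly \cite[Lemma~2.4]{HS}. We apply this construction to a mixture of solutions of the adjoint equation, and select the mixture by Fan's minimax inequality \cite{Fan}. The adjoint chain and its picture as a flow of liquid between containers are used for consensus in \cite{BM}. Our logarithmic factors are analogous to those in the coin problem for branching programs of bounded width \cite{BV,St,SVW}, which suggested Lemma~\ref{l:chain} and the nested construction of Section~\ref{sec:log}.

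Section~\ref{sec:prelim} contains the model and the statements. Section~\ref{sec:model} bounds the error on average over observation times, and Section~\ref{sec:analysis} proves the uniform upper bounds. Section~\ref{sec:examples} constructs the networks that give the lower bounds.

\medskip\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the maximum norm of a column vector and for the induced matrix norm, and $\|\cdot\|_1$ for the $\ell^1$ norm of a row vector. Further, $\osc v=\max_iv_i-\min_iv_i$, $u_+=\max(u,0)$, and $e_i$ is a coordinate vector. Differential equations hold almost everywhere. The constant $C_m$ depends only on $m$ and may change from line to line.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model statement}

The agents $\NN=\{1,\dots,n\}$ are divided into clusters $\C_1,\dots,\C_m$, and $[i]$ is the index of the cluster containing $i$. The states obey
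\begin{equation}\label{eq:full}
\dot x_i=\sum_{j\ne i}a_{ij}(t)(x_j-x_i),\qquad\text{that is,}\qquad \dot x=-L(t)x,
\end{equation}
with locally integrable $a_{ij}\ge0$. Put $a^E_{ij}=a_{ij}$ if $[i]\ne[j]$ and $a^E_{ij}=0$ otherwise. Let $L^E$ be the Laplacian of these external weights, and $L^I=L-L^E$. The transition matrices of \eqref{eq:full} and of $\dot x=-L^Ix$ from time $s$ to time $t\ge s$ are denoted by $\Phi(t,s)$ and $U(t,s)$. Both are stochastic, and $U$ is block diagonal with blocks $U^k$. Let $H\in\R^{n\times m}$ have entries $H_{ik}=1$ for $i\in\C_k$ and $0$ otherwise. Then $L^IH=0$. For a row vector $\xi\in\R^n$, the vector of its cluster sums is $\bar\xi=\xi H$.

A \emph{weighting} is a measurable map $\pi:[0,\infty)\to[0,1]^n$ with $\sum_{i\in\C_k}\pi_i(t)=1$ for all $k$ and $t$. Define $J^\pi\in\R^{m\times n}$ by $J^\pi_{ki}=\pi_iH_{ik}$, and set $B^\pi=J^\pi L^EH$. The \emph{aggregate system} of $\pi$ is $\dot y=-B^\pi y$, or
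\begin{equation}\label{eq:agg}
\dot y_k=\sum_{l\ne k}\Big(\sum_{i\in\C_k}\sum_{j\in\C_l}\pi_i(t)a_{ij}(t)\Big)(y_l-y_k).
\end{equation}
This is a consensus system in which $k$ listens to $l$ only when a member of $\C_k$ listens to a member of $\C_l$. Its transition matrix from $0$ to $t$ is denoted by $\Psi^\pi(t)$.

\subsection{Framework assumptions}

The following two assumptions are in force throughout.

\begin{assumption}[Internal agreement]\label{a:in}
For all $k$, $s\ge0$ and $v$, one has $\osc(U^k(s+1,s)v)\le\frac12\osc v$.
\end{assumption}

\begin{assumption}[Weak external links]\label{a:out}
For some $0<\eps\le1/3$ and all $i$ and $t$, one has $\sum_ja^E_{ij}(t)\le\eps$.
\end{assumption}

Up to the choice of the time unit, Assumption~\ref{a:in} says that the isolated clusters reach consensus uniformly exponentially. Assumption~\ref{a:out} gives $\|L^E\|\le2\eps$.

By Assumption~\ref{a:in}, there is a weighting $q$ such that $U(t,s)\to HJ^q(s)$ as $t\to\infty$. This is the weighting introduced in \cite{MMN}, and we call it the \emph{conserved weighting}. It satisfies $J^q(t)U(t,s)=J^q(s)$. The conserved average of an isolated cluster lies between its extreme states, so
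\begin{equation}\label{eq:mix}
\|U(t,s)-HJ^q(s)\|\le2^{1-\lfloor t-s\rfloor}.
\end{equation}
The right side has integral $4$ over $t\ge s$.

The hypotheses of the next lemma are Assumptions~1 and~3 of \cite{MMN}, written in the fast time of that paper. Here $w_{S\leftarrow S'}=\sum_{i\in S,j\in S'}a_{ij}$. The proof is in the Appendix.

\begin{lemma}\label{l:source}
Consider any network in which $1\le w_{S\leftarrow\C_k\setminus S}\le K_I\,w_{\C_k\setminus S\leftarrow S}$ at all times, for all $k$ and all nonempty $S\subsetneq\C_k$, and in which $w_{\C_k\leftarrow\NN\setminus\C_k}\le\eps'$. Let $\bar n$ be the largest cluster size and $\sigma=\sum_{r=0}^{\bar n-1}(2K_I)^r$. If $\eps'\le1/(6\sigma)$ and time is measured in units of $2\sigma$, then Assumptions~\ref{a:in} and~\ref{a:out} hold with $\eps=2\sigma\eps'$. Moreover $q_i(t)\ge1/\sigma$ for all $i$ and $t$.
\end{lemma}

\subsection{Contributions}

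Given $x(0)$ and a weighting $\pi$, start \eqref{eq:agg} at $y(0)=J^q(0)x(0)$. Define the boundary layer, the remainder and the worst-case error by
\[
\zeta(t)=\big(U(t,0)-HJ^q(0)\big)x(0),\qquad r^\pi=x-Hy-\zeta,\qquad
\E^\pi(t)=\max_{\|x(0)\|\le1}\|r^\pi(t)\|.
\]
The remainder controls both variables studied in \cite{MMN}. Their slow variable is $J^qx$, and $J^qx-y=J^qr^\pi$. Their fast variables are differences $x_i-x_j$ inside a cluster, and these differ from their values in the isolated cluster by $r^\pi_i-r^\pi_j$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{a:in} and~\ref{a:out} hold.
\begin{enumerate}
\item[(a)] For every $x(0)$ there is a weighting $\pi$ such that
\[
\sup_{t\ge0}\|r^\pi(t)\|\le24\,\eps\,\|x(0)\|.
\]
\item[(b)] There is a weighting $\pi$, independent of $x(0)$, such that
\[
\sup_{t\ge0}\E^\pi(t)\le C_m\,\eps\log^m(1/\eps).
\]
\item[(c)] For each $m\ge9$ there is $c_m>0$ with the following property. For all sufficiently small $\eps$, there are a network with $m$ clusters satisfying both assumptions and a time $T$ such that every weighting has
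\[
\E^\pi(T)\ge c_m\,\eps\log^{m-8}(1/\eps).
\]
\end{enumerate}
\end{theorem}

The order $\eps$ in (a) is also optimal (Remark~\ref{r:order}). The next result shows that the weighting cannot in general be $q$.

\begin{theorem}\label{th:q}
\begin{enumerate}
\item[(a)] If Assumptions~\ref{a:in} and~\ref{a:out} hold and $q_i(t)\ge\eta>0$ for all $i$ and $t$, then $\E^q(t)\le C\eps\sqrt{1+\eps t}$ for all $t\ge0$, where $C$ depends only on $m$ and $\eta$.
\item[(b)] There is an absolute constant $c>0$ such that, for all $0<\eps\le1/3$ and $t\ge3/\eps$, some network satisfying the hypotheses of (a) with $n=5$, $m=4$ and $\eta=1/2$ has $\E^q(t)\ge c\min\{1,\eps\sqrt{1+\eps t}\}$.
\end{enumerate}
\end{theorem}

When a contracting averaged system exists, as in \cite{MMN}, a standard corrector argument gives a rate for it.

\begin{proposition}\label{p:avg}
Let Assumptions~\ref{a:in} and~\ref{a:out} hold. Let $-A$ be an $m\times m$ Laplacian such that $\osc(e^{\tau A}v)\le Me^{-2\beta\tau}\|v\|$ for all $v$ and $\tau\ge0$, where $\beta>0$. Put
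\[
G(t)=\int_0^t\big(B^q(s)+\eps A\big)\,ds,\qquad\omega=\sup_{t\ge0}e^{-\beta\eps t}\|G(t)\|.
\]
Then $\sup_{t\ge0}\|x(t)-He^{\eps tA}y(0)-\zeta(t)\|\le C(\eps+\omega)\|x(0)\|$, where $C$ depends only on $M$, $\beta$ and $\|A\|$.
\end{proposition}

Suppose that $L^I$ and $L^E/\eps$ do not depend on $\eps$, and that $-A$ is the time average of $B^q/\eps$. Then $\|G(t)\|/(\eps t)$ is a fixed bounded function that tends to zero at infinity. Hence $\omega\to0$ with $\eps$, which gives the two limits in \cite[Theorem~1]{MMN}. If $B^q$ is also periodic, then $\omega=O(\eps)$.

\begin{remark}
The systems in Theorem~\ref{th:main} are time-varying, since no average is assumed. Their weightings may depend on the whole function $L(\cdot)$, whereas $q$ depends on the future of $L^I$ only. We prove existence and give no algorithm. Unlike \cite{MMN}, we do not assert global consensus, which can fail under our assumptions.
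\end{remark}

\section{Two time-scale modeling}\label{sec:model}

\subsection{Aggregation error}

Let $D^\pi(t)=\Phi(t,0)H-H\Psi^\pi(t)$. Since $LH=L^EH$,
\begin{equation}\label{eq:D}
\dot D^\pi=-LD^\pi-(I-HJ^\pi)L^EH\Psi^\pi,\qquad D^\pi(0)=0.
\end{equation}
If $x(0)=Hy(0)$, then $\zeta=0$ and $r^\pi=D^\pi y(0)$. Hence $\|D^\pi(t)\|\le\E^\pi(t)$. In the other direction we have the following bound.

\begin{lemma}\label{l:reduce}
For every weighting, $\|r^\pi(t)\|\le\|D^\pi(\lfloor t\rfloor)y(0)\|+12\eps\|x(0)\|$.
\end{lemma}

\begin{proof}
We have $r^\pi(t)=D^\pi(t)y(0)+\Phi(t,0)\zeta(0)-\zeta(t)$. Since $\dot\zeta=-L^I\zeta$, variation of constants and \eqref{eq:mix} give
\begin{equation}\label{eq:layer}
\|\Phi(t,0)\zeta(0)-\zeta(t)\|\le\int_0^t\|L^E\zeta\|\,ds\le8\eps\|x(0)\|.
\end{equation}
The last term of \eqref{eq:D} has norm at most $4\eps$. So $\|D^\pi y(0)\|$ grows by at most $4\eps\|x(0)\|$ on $[\lfloor t\rfloor,t]$.
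\end{proof}

Fix an integer horizon $N\ge1$ and a finite family of \emph{tests} $(t_h,i_h)\in\{0,\dots,N\}\times\NN$, with repetitions allowed. The \emph{adjoint} with real coefficients $c=(c_h)$ is the row vector
\[
\xi(s)=\sum_{h:\,t_h\ge s}c_h\,e_{i_h}^\top\Phi(t_h,s).
\]
It vanishes for $s>N$. Between integers it satisfies $\dot\xi=\xi L$ and $\dot{\bar\xi}=\xi L^EH$. By variation of constants in \eqref{eq:D}, every solution $y=\Psi^\pi y_0$ of \eqref{eq:agg} satisfies
\begin{equation}\label{eq:identity}
\sum_hc_h\big(D^\pi(t_h)y_0\big)_{i_h}=-\int_0^N(\xi-\bar\xi J^\pi)L^EHy\,ds.
\end{equation}
This identity also holds for tests at non-integer times.

\subsection{Disagreement in the adjoint}

For a row vector $\xi$, let $\Gamma(\xi)=\|\xi\|_1-\|\bar\xi\|_1$. This is the mass that would cancel if every cluster were mixed completely. The next lemma says that a fixed fraction of it does cancel in each unit of time.

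\begin{lemma}\label{l:cancel}
Let $\xi$ be the adjoint with coefficients $c$, and let $|c|=\sum_h|c_h|$. Put $\Gamma(s)=\Gamma(\xi(s))$ and $F(s)=\|\bar\xi(s)\|_1+\sum_{h:\,t_h<s}|c_h|$. Then $0\le F\le|c|$, and:
\begin{enumerate}
\item[(i)] $\Gamma(s-1)\le\frac23\Gamma(s)+F(s)-F(s-1)$ for $s\ge1$;
\item[(ii)] $\int_0^N\Gamma(s)\,ds\le3|c|$;
\item[(iii)] $F(s)+\eps\int_0^s\Gamma$ is nondecreasing in $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bounds on $F$ hold because $\Phi$ is stochastic.

Write $\xi=\xi(s)$ as $\xi'+\xi''$, where on each cluster $\xi'$ is the multiple of the dominant (positive or negative) part of $\xi$ that has the same sum as $\xi$. Then $\|\xi'\|_1=\|\bar\xi\|_1$, $\|\xi''\|_1=\Gamma(\xi)$, and $\xi''$ has zero cluster sums. By duality, Assumption~\ref{a:in} gives $\|\xi''U(s,s-1)\|_1\le\frac12\|\xi''\|_1$. The matrix $\eps I-L^E$ is entrywise nonnegative. Therefore $\Phi(s,s-1)-e^{-\eps}U(s,s-1)$ is entrywise nonnegative, with row sums $1-e^{-\eps}$. It follows that
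\[
\|\xi\Phi(s,s-1)\|_1\le\|\xi\|_1-\tfrac12e^{-\eps}\Gamma(\xi)\le\|\xi\|_1-\tfrac13\Gamma(\xi).
\]
Each test with $s-1\le t_h<s$ adds at most $|c_h|$ to $\|\xi(s-1)\|_1$. Thus $(F+\Gamma)(s-1)\le(F+\Gamma)(s)-\frac13\Gamma(s)$, which is (i). Integrating (i) over $[1,N+1]$ gives (ii).

The jumps of $F$ at integers are nonnegative by the triangle inequality. Elsewhere, choose $\varsigma_k\in\{\pm1\}$ with $\varsigma_k\bar\xi_k=|\bar\xi_k|$. Almost everywhere,
\[
\dot F=\xi L^EH\varsigma=\sum_i\varsigma_{[i]}\xi_i\sum_ja^E_{ij}\big(1-\varsigma_{[i]}\varsigma_{[j]}\big)
\ge-2\eps\sum_i\big(-\varsigma_{[i]}\xi_i\big)_+=-\eps\Gamma.
\]
This proves (iii).
\end{proof}

\subsection{Time-scale separation on average}

For $0<\delta\le1/3$, let $\Theta_\delta$ be the grid, endpoints included, that divides $[-1,1]$ into $\lceil2/\delta\rceil$ equal parts. The following lemma is proved in the Appendix.

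\begin{lemma}\label{l:chain}
There is a constant $C_m$ such that $\Lambda(\delta)=C_m\log^m(1/\delta)$ has the following property. If $f_0\le f_1\le\dots\le f_P$ on $\Theta_\delta$, and each $f_j$ is a maximum of at most $m+1$ affine functions, then
\[
\sum_{j=1}^P\max_{\Theta_\delta}(f_j-f_{j-1})\le\Lambda(\delta)\max_{\Theta_\delta}(f_P-f_0).
\]
\end{lemma}

We now show that any distribution of tests admits a weighting with small mean error. The bound does not depend on $N$.

\begin{proposition}\label{p:mean}
Let the tests be all pairs in $\{0,\dots,N\}\times\NN$, and let $\lambda$ be a probability vector on them with positive entries. Let $p$ be the adjoint with coefficients $\lambda$, and set $\pi_i=p_i/\bar p_{[i]}$ on $[0,N]$. Then, whenever $\|y_0\|\le1$,
\begin{equation}\label{eq:mean}
\sum_h\lambda_h\big|\big(D^\pi(t_h)y_0\big)_{i_h}\big|\le C_m\,\eps\log^m(1/\eps).
\end{equation}
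\end{proposition}

\begin{proof}
The diagonal of $\Phi$ is positive, so $p_i>0$ on $[0,N]$. We may assume $6\eps\Lambda(\eps)\le1$, since the left side of \eqref{eq:mean} is at most $2$.

Let $\sigma_h\in\{\pm1\}$ be the sign of $(D^\pi(t_h)y_0)_{i_h}$, and let $\mu$ be the adjoint with coefficients $\lambda_h\sigma_h$. With $y=\Psi^\pi y_0$, put
\[
g_i=\frac{\mu_i}{p_i},\qquad\hat g_k=\frac{\bar\mu_k}{\bar p_k},\qquad u_i=|g_i-\hat g_{[i]}|,\qquad d_{ij}=|y_{[i]}-y_{[j]}|.
\]
All of $g_i$, $\hat g_k$ and $y_k$ lie in $[-1,1]$. The $i$th entry of $\mu-\bar\mu J^\pi$ is $p_i(g_i-\hat g_{[i]})$. By \eqref{eq:identity}, the left side of \eqref{eq:mean} is at most $\int_0^N\sum_{i,j}p_ia^E_{ij}u_id_{ij}\,ds$. For $u\ge0$ and $0\le d\le2$,
\begin{equation}\label{eq:split}
ud\le2(u-\eps)_++\eps(d-\eps)_++u\min(d,\eps)
\le\tfrac12u^2+2(u-\eps)_++\int_0^\eps(d-\delta)_+\,d\delta,
\end{equation}
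because the last integral equals $\eps(d-\eps)_++\frac12\min(d,\eps)^2$. We treat the three terms in turn.

\emph{First term.} For $\theta\in[-1,1]$, the vector $\mu-\theta p$ is the adjoint with coefficients $c_h=\lambda_h(\sigma_h-\theta)$, and $|c|\le2$. The corresponding quantities of Lemma~\ref{l:cancel} are
\[
\Gamma_\theta=\sum_k\Big(\sum_{i\in\C_k}p_i|g_i-\theta|-\bar p_k|\hat g_k-\theta|\Big),\qquad
F_\theta(s)=\sum_k|\bar\mu_k-\theta\bar p_k|+\sum_{h:\,t_h<s}\lambda_h(1-\sigma_h\theta),
\]
with $\Gamma_\theta(s)=0$ for $s>N$. Since $\int_{-1}^1|g-\theta|\,d\theta=1+g^2$, we have $\int_{-1}^1\Gamma_\theta\,d\theta=\sum_ip_iu_i^2$. Lemma~\ref{l:cancel}(ii) gives
\begin{equation}\label{eq:one}
\int_0^N\sum_ip_iu_i^2\,ds\le12.
\end{equation}

\emph{Second term.} Let $\gamma(s)=\max_{\theta\in\Theta_\eps}\Gamma_\theta(s)$ and $S=\int_0^N\gamma<\infty$. Put $f_s(\theta)=F_\theta(s)+\eps\int_0^s\gamma$. Each $f_s$ is a maximum of at most $m+1$ affine functions, with values in $[0,2+\eps S]$. On $\Theta_\eps$ it is nondecreasing in $s$, by Lemma~\ref{l:cancel}(iii). By Lemma~\ref{l:cancel}(i),
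\[
\gamma(s-1)\le\tfrac23\gamma(s)+\max_{\Theta_\eps}(f_s-f_{s-1}).
\]
Sum over $s=\tau+1,\dots,\tau+N$, apply Lemma~\ref{l:chain}, and integrate over $\tau\in[0,1]$. This gives $S/3\le\Lambda(\eps)(2+\eps S)$, and hence $S\le12\Lambda(\eps)$.

For each $k$ there is a grid point $\theta\in[\hat g_k,\hat g_k+\eps]$. At this point the $k$th summand of $\Gamma_\theta$ equals $2\sum_{i\in\C_k}p_i(g_i-\theta)_+$, and the other summands are nonnegative. So $\sum_{i\in\C_k}p_i(g_i-\hat g_k-\eps)_+\le\gamma/2$. The same argument applies on the other side of $\hat g_k$. Therefore
\begin{equation}\label{eq:two}
\int_0^N\sum_ip_i(u_i-\eps)_+\,ds\le mS\le12m\Lambda(\eps).
\end{equation}

\emph{Third term.} Put $b_{kl}=\sum_{i\in\C_k,j\in\C_l}p_ia^E_{ij}$. Between integers, $\dot{\bar p}_k=\sum_l(b_{kl}-b_{lk})$. By the choice of $\pi$, also $\bar p_k\dot y_k=\sum_lb_{kl}(y_l-y_k)$. Hence $V_s(\theta)=\sum_k\bar p_k(y_k-\theta)_+$ satisfies, for each $\theta$ and almost every $s$,
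\[
-\partial_sV_s(\theta)=\sum_{k,l}b_{kl}\Big[(y_l-\theta)_+-(y_k-\theta)_+-1_{\{y_k>\theta\}}(y_l-y_k)\Big].
\]
Every bracket is nonnegative by convexity, and $\bar p$ jumps downward at integers. So $V_s(\theta)$ is nonincreasing in $s$. As a function of $\theta\in[-1,1]$, it is a maximum of at most $m+1$ affine functions, with values in $[0,2]$. By Lemma~\ref{l:chain}, the total variation of $s\mapsto V_s$ in the maximum norm on $\Theta_\delta$ is at most $2\Lambda(\delta)$. In particular, $\int_0^N\max_{\Theta_\delta}(-\partial_sV_s)\,ds\le2\Lambda(\delta)$.

If $y_k<y_l$, take $\theta\in\Theta_\delta\cap[y_k,y_k+\delta]$. If $y_k>y_l$, take $\theta\in\Theta_\delta\cap[y_k-\delta,y_k)$. In both cases the $(k,l)$ bracket is at least $(|y_k-y_l|-\delta)_+$. Summing over the pairs gives
\begin{equation}\label{eq:three}
\int_0^N\sum_{i,j}p_ia^E_{ij}(d_{ij}-\delta)_+\,ds\le2m^2\Lambda(\delta).
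\end{equation}

Now combine \eqref{eq:split}--\eqref{eq:three}, using $\sum_ja^E_{ij}\le\eps$ in the first two terms. The left side of \eqref{eq:mean} is at most
\[
6\eps+24m\,\eps\Lambda(\eps)+2m^2\int_0^\eps\Lambda(\delta)\,d\delta\le C_m\,\eps\log^m(1/\eps).\qedhere
\]
\end{proof}

\section{Singular perturbation analysis}\label{sec:analysis}

To pass from mean errors to maximal errors we use a special case of Fan's inequality \cite{Fan}. We recall its proof.

\begin{lemma}\label{l:fan}
Let $\phi_h$ be continuous real functions on the simplex of probability vectors $\lambda=(\lambda_h)$ on a finite set. If $\sum_h\lambda_h\phi_h(\lambda)\le b$ for every $\lambda$, then some $\lambda$ satisfies $\phi_h(\lambda)\le b$ for every $h$.
\end{lemma}

\begin{proof}
Put $\Sigma(\lambda)=\sum_h(\phi_h(\lambda)-b)_+$. By Brouwer's theorem, the map $\lambda_h\mapsto(\lambda_h+(\phi_h(\lambda)-b)_+)/(1+\Sigma(\lambda))$ has a fixed point. There $\lambda_h\Sigma=(\phi_h-b)_+$. If $\Sigma>0$, then $\phi_h>b$ on the support of $\lambda$, contrary to the hypothesis.
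\end{proof}

We also need compactness. Every sequence of weightings has a subsequence that converges weak-$*$ in $L^\infty$ to a weighting $\pi$. The corresponding transition matrices are uniformly Lipschitz, so a further subsequence converges locally uniformly. Since $B^\pi$ is linear in $\pi$, we can pass to the limit in the integral form of \eqref{eq:agg}, and the limit is $\Psi^\pi$. Along this subsequence the error matrices converge to $D^\pi(t)$ for every $t$.

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Let $\|x(0)\|\le1$ and $y_0=y(0)$. Fix $N$, and index the tests by the triples $h=(t_h,i_h,\sigma_h)\in\{0,\dots,N\}\times\NN\times\{\pm1\}$. For a probability vector $\lambda$, let $\mu$ be the adjoint with coefficients $\lambda_h\sigma_h$. Set
\[
\rho_i=|\mu_i|+N^{-2},\qquad\pi_i=\rho_i/\bar\rho_{[i]},\qquad\phi_h(\lambda)=\sigma_h\big(D^\pi(t_h)y_0\big)_{i_h}.
\]
The functions $\phi_h$ are continuous. On a cluster with $\bar\mu_k\ge0$,
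\[
\mu_i-\bar\mu_k\pi_i=(\mu_i-\rho_i)+\pi_i(\bar\rho_k-\bar\mu_k),
\]
and each of the two terms has $\ell^1$ norm $\bar\rho_k-|\bar\mu_k|$ over the cluster. If $\bar\mu_k<0$, the same holds for $-\mu$. Thus $\|\mu-\bar\mu J^\pi\|_1\le2\Gamma(\mu)+2nN^{-2}$. By \eqref{eq:identity} and Lemma~\ref{l:cancel}(ii),
\[
\sum_h\lambda_h\phi_h(\lambda)\le2\eps\int_0^N\|\mu-\bar\mu J^\pi\|_1\,ds\le12\eps+\frac{4\eps n}N.
\]
Lemma~\ref{l:fan} yields a weighting with $\|D^\pi(t)y_0\|\le12\eps+4\eps n/N$ for $t=0,\dots,N$. By compactness, some weighting has $\|D^\pi(t)y_0\|\le12\eps$ at all integers $t\ge0$. Lemma~\ref{l:reduce} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Fix $N$ and take the tests of Proposition~\ref{p:mean}. For a probability vector $\lambda$, let $\lambda'$ be the mean of $\lambda$ and the uniform vector, and let $\pi$ be the weighting that the proposition assigns to $\lambda'$. The functions $\phi_h(\lambda)=\|e_{i_h}^\top D^\pi(t_h)\|_1$ are continuous. The weighting does not depend on $y_0$, so we may add \eqref{eq:mean} over $y_0=e_1,\dots,e_m$:
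\[
\sum_h\lambda_h\phi_h(\lambda)\le2\sum_h\lambda'_h\phi_h(\lambda)\le C_m\,\eps\log^m(1/\eps).
\]
By Lemma~\ref{l:fan}, some weighting has $\|D^\pi(t)\|\le C_m\eps\log^m(1/\eps)$ for $t=0,\dots,N$. Compactness and Lemma~\ref{l:reduce} finish the proof as before.
\end{proof}

We turn to the conserved weighting.

\begin{proof}[Proof of Theorem~\ref{th:q}(a)]
By Lemma~\ref{l:reduce}, it suffices to bound $x(t)-Hy(t)$ when $x(0)=Hy(0)$ and $\|y(0)\|\le1$. By variation of constants,
\[
\big(I-HJ^q(t)\big)x(t)=-\int_0^t\big(U(t,s)-HJ^q(s)\big)L^Ex\,ds,
\]
which has norm at most $8\eps$. It remains to bound $\ell\,(J^q(t)x(t)-y(t))$ for probability row vectors $\ell$ with all entries at least $1/(2m)$. Indeed, each $e_k^\top$ equals $2\ell-\ell'$ for two such vectors.

Put $\mu(s)=\ell J^q(t)\Phi(t,s)$, $\nu=\mu-\bar\mu J^q$ and $d_{ij}=|y_{[i]}-y_{[j]}|$. Define
\[
E=\int_0^t\sum_{i,j}|\nu_i|a^E_{ij}d_{ij}\,ds,\qquad
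X=\int_0^t\sum_i\frac{\nu_i^2}{\bar\mu_{[i]}q_i}\,ds,\qquad
Y=\int_0^t\sum_{i,j}\bar\mu_{[i]}q_ia^E_{ij}d_{ij}^2\,ds.
\]
Positivity of $\bar\mu$ is checked below. By \eqref{eq:identity}, the quantity to be bounded is at most $\min(2,E)$ in absolute value. Direct differentiation gives
\[
\frac d{ds}\sum_k\bar\mu_ky_k^2=-\sum_{i,j}\bar\mu_{[i]}q_ia^E_{ij}d_{ij}^2+\sum_{i,j}\nu_ia^E_{ij}\big(y_{[i]}^2-y_{[j]}^2\big),
\]
so $Y\le1+2E$. By the Cauchy--Schwarz inequality, $E^2\le\eps XY\le\eps X(1+2E)$. Hence $E\le\sqrt{\eps X}+2\eps X$ and $\min(2,E)\le3\sqrt{\eps X}$. It is therefore enough to prove $X\le C\eps(1+\eps t)$.

Variation of constants for $\mu$, followed by multiplication by $I-HJ^q(s)$, gives
\[
\nu(s)=-\int_s^t\mu(\tau)L^E(\tau)\big(U(\tau,s)-HJ^q(s)\big)\,d\tau.
\]
The part of $\mu L^E$ in $\C_k$ has $\ell^1$ norm at most $\psi_k:=\eps\bar\mu_k+\sum_i\sum_{j\in\C_k}\mu_ia^E_{ij}\le2\eps$. The last factor in the integral is block diagonal, so \eqref{eq:mix} gives
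\begin{equation}\label{eq:rho}
\rho_k(s):=\sum_{i\in\C_k}|\nu_i(s)|\le\int_s^t2^{1-\lfloor\tau-s\rfloor}\psi_k(\tau)\,d\tau\le8\eps.
\end{equation}
Moreover $\dot{\bar\mu}_k\le2\eps\bar\mu_k-\psi_k\le\eps\bar\mu_k$. Thus $\bar\mu_k(s)\ge e^{-\eps(\tau-s)}\bar\mu_k(\tau)$ for $s\le\tau\le t$. As $\bar\mu(t)=\ell$, we get $\bar\mu_k>0$ and
\[
\int_0^t\frac{\psi_k}{\bar\mu_k}\,ds\le2\eps t+\log\frac{\bar\mu_k(0)}{\bar\mu_k(t)}\le2\eps t+\log(2m).
\]
Divide the first inequality in \eqref{eq:rho} by $\bar\mu_k(s)$ and integrate. Since $\eps\le1/3<\log2$, this gives $\int_0^t\rho_k/\bar\mu_k\le C(1+\eps t)$. Finally, $X\le\eta^{-1}\sum_k\int_0^t\rho_k^2/\bar\mu_k\le C\eps(1+\eps t)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:avg}]
Let $\|x(0)\|\le1$ and $v(t)=e^{\eps tA}y(0)$. Define
\[
W(t)=-\int_0^tU(t,s)(L^EH+\eps HA)\,ds=-HG(t)-\int_0^t\big(U(t,s)-HJ^q(s)\big)L^EH\,ds.
\]
Then $\|W(t)\|\le(\omega+8\eps)e^{\beta\eps t}$, and both $W$ and $A$ annihilate constant vectors. The function $\tilde x=(H+W)v$ starts at $Hy(0)$ and satisfies $\dot{\tilde x}+L\tilde x=(L^EW+\eps WA)v$. The right side has norm at most $\eps(2+\|A\|)M(\omega+8\eps)e^{-\beta\eps t}$. Hence
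\[
\|\tilde x(t)-\Phi(t,0)Hy(0)\|\le(2+\|A\|)M(\omega+8\eps)/\beta.
\]
Add the bound $\|Wv\|\le M(\omega+8\eps)$ and the bound \eqref{eq:layer}.
\end{proof}

\section{Worst-case illustrations}\label{sec:examples}

Both networks below have one cluster $\{1,2\}$, called the \emph{relay}, with $a_{12}=a_{21}=1$. All other clusters are single agents. Assumption~\ref{a:in} holds, and $q_1=q_2=1/2$. A \emph{leader} is an agent that listens to nobody. We set $\alpha=\eps/2$. Weights not mentioned are zero, and each agent has total external weight at most $\alpha$.

\subsection{Failure of the conserved weighting}

\begin{proof}[Proof of Theorem~\ref{th:q}(b)]
Take five agents with $x(0)=(0,0,0,1,-1)^\top$, so that $\zeta=0$. Let
\[
N=\lfloor\min(\eps t/3,\eps^{-2})\rfloor\ge1,\qquad\delta=\frac1{2\sqrt N}\in[\alpha,\tfrac12].
\]
Run $N$ rounds of two phases. The first phase lasts $\delta/\alpha\ge1$ and has $a_{14}=a_{25}=a_{31}=\alpha$. The second lasts $(\log2)/\alpha$ and has $a_{13}=a_{23}=\alpha$. The rounds end before time $t$, and afterwards there are no external links. In the aggregate system of $q$, the pulls of the two leaders cancel, so the relay and agent $3$ stay at $0$.

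In the full system put $u=(x_1+x_2)/2$, $z=(x_1-x_2)/2$ and $v=x_3$. In the first phase,
\[
\dot u=-\alpha u,\qquad\dot z=\alpha-(2+\alpha)z,\qquad\dot v=\alpha(u+z-v).
\]
In the second, $\dot u=\alpha(v-u)$, $\dot z=-(2+\alpha)z$ and $\dot v=0$. Thus $z\ge0$ always, and $z\ge\alpha/4$ in each first phase after its first half unit of time. One round therefore maps $(u,v)$ to
\[
v'=e^{-\delta}(v+\delta u)+f,\qquad u'=\tfrac12\big(e^{-\delta}u+v'\big),\qquad\text{where }f\ge e^{-\delta}\frac{\alpha\delta}8\ge\frac{\alpha\delta}{14}.
\]
This preserves $0\le u\le v$. The quantity $W=v+2\delta u$ satisfies
\[
W'=e^{-\delta}(1+\delta)W-e^{-\delta}\delta^2u+(1+\delta)f\ge(1-2\delta^2)W+\frac{\alpha\delta}{14}.
\]
Since $(1-2\delta^2)^N\ge1/2$, after $N$ rounds $W\ge N\alpha\delta/28$. Hence $\E^q(t)\ge x_3(t)\ge W/2\ge\eps\sqrt N/224$, which gives the claim.
\end{proof}

\begin{remark}\label{r:order}
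In this network $z(1)\ge\eps/8$. Every weighting assigns the same value to agents $1$ and $2$, so $\|r^\pi(1)\|\ge\eps/8$. The order in Theorem~\ref{th:main}(a) is therefore optimal.
\end{remark}

\subsection{Necessity of the logarithmic factor}\label{sec:log}

We first describe a procedure on abstract registers. A register holds a vector $M(1,g)\in\R^2$, with \emph{mass} $M\ge0$ and \emph{grade} $g\in[0,1]$. A \emph{move} transfers a fraction of the content of one register to another. Fix integers $b,d\ge1$ and empty registers $R_1,\dots,R_d$. Suppose that register $Y$ has mass $M>0$ and register $X$ has mass at least $M$.
\begin{itemize}
\item $\Pour_0(X,Y)$ moves mass $M$ from $X$ to $Y$. It earns the \emph{score} $M|g_X-g_Y|$, computed before the move.
\item $\Pour_l(X,Y)$, for $1\le l\le d$, repeats the following $2^b$ times: move mass $2^{-b}M$ from $X$ to $R_l$; call $\Pour_{l-1}(Y,R_l)$ $b$ times; empty $R_l$ into $Y$.
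\end{itemize}

\begin{lemma}\label{l:pour}
$\Pour_l(X,Y)$ has the same net effect as $\Pour_0(X,Y)$. It makes $(b2^b)^l$ calls of $\Pour_0$, and their total score is at least $(b/2)^lM|g_X-g_Y|$.
\end{lemma}

\begin{proof}
We use induction on $l$. Let $\Delta$ be the initial value of $|g_X-g_Y|$. After $j<2^b$ repetitions, $Y$ has received mass $j2^{-b}M$ from $X$. The two grades then differ by $\Delta/(1+j2^{-b})\ge\Delta/2$.

In the next repetition, each inner call doubles the mass of $R_l$ and halves the difference between the grades of $R_l$ and $Y$. Together these calls draw less than $M$ from $Y$, so all of them are feasible. Before each call, the mass of $R_l$ times the difference of grades is at least $2^{-b}M\Delta/2$. There are $b2^b$ inner calls in all, each with score at least $(b/2)^{l-1}2^{-b}M\Delta/2$. The claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
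Let $d=m-8$ and $b=\lfloor\log_2(1/\eps)/(2d)\rfloor$, with $\eps$ so small that $b\ge1$. Besides the relay, the network has three leaders and $d+4$ single agents $X_0,Y_0,R_1,\dots,R_d,S,S'$, which serve as registers.

We follow two initial states at once, so that states lie in $\R^2$. The leaders sit at $(1,0)$, $(0,1)$ and $(-1,-1)$. Their convex hull contains $[-\frac14,\frac14]^2$. All other agents start at the origin. Let $y_0$ be the corresponding aggregate state.

We specify the links backward from the final time $T$. Consider the $\R^2$-valued solution of $\dot\mu=\mu L$ with $\mu_{X_0}(T)=(1,1)$, $\mu_{Y_0}(T)=(1,0)$ and all other entries zero. Call $\mu_i$ the content of agent $i$. In reversed time, a link $a_{ij}$ drains the content of $i$ into $j$ at rate $a_{ij}$. A move is thus realized by one link of weight $\alpha$, kept for a suitable duration. Emptying a register or the relay takes infinitely long. We treat these operations as exact for now, and return to them at the end.

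Run $\Pour_d(X_0,Y_0)$, realizing each call $\Pour_0(X,Y)$ as follows. First move the required mass from $X$ to the empty register $S$. Let $\xi$ and $\xi'$ be the contents of $S$ and $Y$, which have equal masses, and let $g$ be the mean of their grades. Choose the sign of $v=\pm\frac14(-g,1)$ so that
\[
\langle\xi+\xi',v\rangle=0,\qquad\langle\xi-\xi',v\rangle=\tfrac14\,(\text{score of the call}).
\]
Then perform $\lceil1/\alpha\rceil$ \emph{pulses} of unit duration. During a pulse $a_{S1}=a_{Y2}=\alpha$. In addition, agents $1$ and $2$ each listen to the leaders with total weight $\alpha$, the weighted mean of the leaders being $v$ for agent $1$ and $-v$ for agent $2$. After each pulse, empty the relay into $S'$ by setting $a_{1S'}=a_{2S'}=\alpha$. After the last one, empty $S$ and $S'$ into $Y$.

At reversed time $\tau\in[0,1]$ within pulse number $j=0,1,\dots$, solving the linear equations gives
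\begin{equation}\label{eq:pulse}
\mu_1+\mu_2=\alpha\tau e^{-\alpha(j+\tau)}(\xi+\xi'),\qquad
\mu_1-\mu_2=\frac\alpha2\big(1-e^{-2\tau}\big)e^{-\alpha(j+\tau)}(\xi-\xi').
\end{equation}
Each pulse loses to the leaders a multiple of $\xi+\xi'$, with factor at most $\alpha^2/2$. So $Y$ ends with $\kappa(\xi+\xi')$, where $1-\alpha\le\kappa\le1$. Complete the call by moving the fraction $1-\kappa$ of every other register to a leader. The result is that of $\Pour_0$ with all register contents multiplied by $\kappa$, and we scale all later moves accordingly. There are at most $4^{bd}\le1/\eps$ calls, and $\kappa^{1/\eps}\ge1/2$. By Lemma~\ref{l:pour}, the total score is at least $\frac12(b/2)^d$.

Now let $\pi$ be any weighting, and add the identities \eqref{eq:identity} for the two coordinates. Single agents do not contribute to the right side. On the relay, the entries of $\mu-\bar\mu J^\pi$ are $\pm(\mu_1-\pi_1(\mu_1+\mu_2))$. The difference $(L^EHy)_1-(L^EHy)_2$ equals $-2\alpha v$ during a pulse and $0$ otherwise. Therefore
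\begin{equation}\label{eq:cert}
\sum_i\big\langle\mu_i(T),(D^\pi(T)y_0)_i\big\rangle
=\alpha\int_{\rm pulses}\Big(\langle\mu_1-\mu_2,v\rangle+(1-2\pi_1)\langle\mu_1+\mu_2,v\rangle\Big)ds.
\end{equation}
By \eqref{eq:pulse}, the term containing $\pi$ vanishes. Since $\alpha(j+\tau)\le2$, the pulses of one call contribute at least $c\alpha$ times its score, with an absolute constant $c>0$. The right side of \eqref{eq:cert} is thus at least $\frac12c\alpha(b/2)^d$.

Finally, give all emptying operations a common finite duration, keeping the other durations and the vectors $v$ unchanged. This defines a network on a finite interval $[0,T]$, which we continue without external links. Identity \eqref{eq:cert} holds for it. As the common duration grows, the contents during the finitely many pulses converge uniformly to \eqref{eq:pulse}. Since $|1-2\pi_1|\le1$, the right side of \eqref{eq:cert} converges uniformly in $\pi$. For a sufficiently long duration it is therefore at least $\frac14c\alpha(b/2)^d$ for every $\pi$. The left side is at most $3\|D^\pi(T)\|\le3\E^\pi(T)$. This proves the claim.
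\end{proof}

\section{Conclusion}

Uniformly fast agreement inside clusters and weak links between them are enough for an aggregate consensus system to be accurate for all time, provided that its weights are adapted to the external links. For weights independent of the initial state and $m\ge9$, the best worst-case error lies between the orders $\eps\log^{m-8}(1/\eps)$ and $\eps\log^m(1/\eps)$. We leave open the exact exponent and the efficient computation of the weights.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{l:source}]
We use a weighted sum of sorted states, as in Hendrickx and Tsitsiklis \cite{HT}. Take a solution of the isolated cluster $\C_k$ with values in $[0,1]$. Let $v_1\ge v_2\ge\cdots$ be its sorted states, and $S_r$ the set of the first $r$ agents. The $v_r$ are absolutely continuous. Almost everywhere, $\dot v_r$ is the derivative of the state of the agent in position $r$. Put $c_r=(2K_I)^{r-1}$ and $V=\sum_rc_rv_r\in[0,\sigma]$. Writing each difference of states as a sum of consecutive gaps gives
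\[
\dot V\ge\sum_r(v_r-v_{r+1})\big(c_{r+1}w_{\C_k\setminus S_r\leftarrow S_r}-c_rw_{S_r\leftarrow\C_k\setminus S_r}\big)\ge\osc v.
\]
Since $\osc v$ is nonincreasing, it is at most $1/2$ after time $2\sigma$. By affine invariance, this is Assumption~\ref{a:in} in the new time unit. The change of unit multiplies all weights by $2\sigma$, which gives Assumption~\ref{a:out}. The solution starting from $e_i$ at time $t$ has $V\ge1$ and converges to the constant $q_i(t)$. Hence $\sigma q_i(t)\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:chain}]
Let $K=\lceil2/\delta\rceil$. We work on integer intervals $I=[a,b]$ with $b-a\le K$, and $\|\cdot\|$ is the maximum norm on $I$. Let $\mathcal P_r$ be the class of maxima of at most $r$ affine functions. We show by induction that every chain $f_0\le\dots\le f_P$ in $\mathcal P_r$ satisfies
\[
\sum_j\|f_j-f_{j-1}\|\le A_r\|f_P-f_0\|,
\]
where $A_1=2$ and $A_r=(2A_{r-1}+1)(18+8\log_2K)$. The case $r=m+1$ is the lemma. For $r=1$, bound each increment by the sum of its values at $a$ and $b$.

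Let $Z$ consist of $a$, $b$ and the points of $I$ of the form $a+2^i$ or $b-2^i$, with $i\ge0$. Then $|Z|\le4+2\log_2K$. If $f$ is convex, $\varphi\in\mathcal P_2$ and $f\le\varphi$, then
\begin{equation}\label{eq:dyadic}
\|\varphi-f\|\le2\max_Z(\varphi-f).
\end{equation}
Indeed, $I$ is the union of an initial and a final segment on each of which $\varphi-f$ is concave and nonnegative. For $\theta>a$ in the initial segment, there is $z\in Z$ between $(a+\theta)/2$ and $\theta$. By concavity, the value at $z$ is at least half the value at $\theta$. The final segment is symmetric.

Let $r\ge2$. Call an interval of indices $[u,v]$ \emph{wide} if some $\varphi\in\mathcal P_2$ satisfies $f_u\le\varphi\le f_v$.

Suppose that $[u,v]$ is not wide. Let $\theta$ be the largest point of $I$ such that one of $f_u,\dots,f_v$ is affine on $[a,\theta]$. Then $\theta<b$. None of these functions is affine on $[\theta+1,b]$ either. Otherwise, by convexity, the two affine pieces would extend to affine minorants of $f_v$ on $I$, and their maximum would lie between $f_u$ and $f_v$. So no $f_j$ with $u\le j\le v$ is affine on $I^-=[a,\theta+1]$ or on $I^+=[\theta+1,b]$.

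In a representation of $f_j$ by at most $r$ affine functions, each of them attains the maximum on an interval. One that attains it at $b$ therefore does so nowhere on $I^-$. Hence the restriction of $f_j$ to $I^-$ is in $\mathcal P_{r-1}$, and likewise for $I^+$. The induction hypothesis on $I^-$ and $I^+$ gives
\begin{equation}\label{eq:narrow}
\sum_{u<j\le v}\|f_j-f_{j-1}\|\le2A_{r-1}\|f_v-f_u\|.
\end{equation}

Now define $0=j_0<j_1<\dots<j_Q=P$ greedily: $j_l$ is the least $j>j_{l-1}$ for which $[j_{l-1},j]$ is wide, or $P$ if there is none. Put $\Delta_l=\|f_{j_l}-f_{j_{l-1}}\|$. The interval $[j_{l-1},j_l-1]$ is a single index or is not wide. By \eqref{eq:narrow}, the steps of the $l$th block therefore sum to at most $(2A_{r-1}+1)\Delta_l$.

For $l\le Q-2$ the next block is wide, so $f_{j_l}\le\varphi\le f_{j_{l+1}}$ for some $\varphi\in\mathcal P_2$. By \eqref{eq:dyadic},
\[
\Delta_l\le\|\varphi-f_{j_{l-1}}\|\le2\sum_{z\in Z}\big(f_{j_{l+1}}(z)-f_{j_{l-1}}(z)\big).
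\]
These bounds telescope, and each of the last two $\Delta_l$ is at most $\|f_P-f_0\|$. Thus $\sum_l\Delta_l\le(4|Z|+2)\|f_P-f_0\|$, which completes the induction.
\end{proof}

\end{document}
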